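\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\len}{\mathcal{H}^1}
\newcommand{\us}{u^{\sharp}}
\newcommand{\ms}{\mu^{\sharp}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Near-optimal image reconstruction using a sum of\\ total variation and wavelet norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Images are often reconstructed from undersampled Fourier data by minimizing the sum of a wavelet $\ell_1$ norm and the total variation. We prove that such a sum can be polynomially more accurate than either of its terms. From $m$ variable density Fourier samples it recovers every piecewise $C^2$ image with $C^{3/2}$ edges, corners and junctions included, with $L^2$ error $m^{-3/4}$ up to a logarithmic factor. No linear measurements and no decoder give a better exponent, while each term alone is limited to $m^{-1/2}$ on the same samples. With a higher order version of the total variation, the same convex program comes arbitrarily close to the optimal exponent $\alpha/2$ for piecewise smooth images with $C^\alpha$ edges of nonvanishing contrast, for $\alpha=2,\frac52,3,\dots$. For $\alpha>2$ this exceeds the curvelet and shearlet rate. All guarantees are uniform, stable and robust.
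\end{abstract}

\section{Introduction}

Compressed sensing recovers a signal from few linear measurements by selecting, among all signals that fit the data, one that minimizes a convex measure of complexity. The basic theory concerns vectors. A matrix $\mathbf M$ has the \emph{restricted isometry property} (RIP) of order $s$ and level $\delta$ if $\|\mathbf Mx\|_2^2$ lies between $(1-\delta)\|x\|_2^2$ and $(1+\delta)\|x\|_2^2$ whenever $x$ has at most $s$ nonzero entries. Under the RIP of order $Cs$ and small level, $\ell_1$ minimization from data with noise level $\varepsilon$ returns a vector $x^\sharp$ with
\begin{equation}\label{eq:cs}
\|x-x^\sharp\|_2\le C\big(\sigma_s(x)/\sqrt s+\varepsilon\big),
\end{equation}
where $\sigma_s(x)$ is the $\ell_1$ norm of $x$ after its $s$ largest entries are removed \cite{CRT}. Random rows of the discrete Fourier matrix have this property once their number exceeds $s$ by a logarithmic factor \cite{FR}.

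\subsection{Imaging with compressed sensing}

We regard an image as a real function on the torus $\T^2=\R^2/\Z^2$ and measure $m$ of its Fourier coefficients. Two measures of complexity are in common use. One is the $\ell_1$ norm of the wavelet coefficients. The other is the \emph{total variation} $\|v\|_{TV}=\int|Dv|$, the mass of the distributional gradient. Needell and Ward \cite{NW} proved that total variation minimization obeys a bound of the form \eqref{eq:cs}, with the gradient of the image on the right-hand side.

For an image made of smooth regions separated by edges, both theories give an error of about $m^{-1/2}$. The two methods have different weaknesses. Wavelets represent smooth regions well but need many coefficients along an edge. Total variation keeps edges sharp but turns smooth ramps into staircases. In magnetic resonance imaging it has long been usual to minimize the sum of the two norms \cite{LDP,MYZC}. At the end of \cite{NW}, Needell and Ward note that the sum often does better in practice, and they leave its analysis open, together with that of more general operators in place of the gradient.

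It is not evident that the gain should be more than a constant. For exact recovery from a broad class of random measurements, a combination of norms needs the same order of measurements as the best single norm \cite{OJFEH}.

\subsection{Contribution of this paper}

We show that for piecewise smooth images the sum improves the exponent of convergence. Below, $\|v\|_W$ is the $\ell_1$ norm of the Meyer wavelet coefficients of $v$, down to the scale of the highest sampled frequency. The class $\cC_1$ consists of piecewise $C^2$ images whose edges are $C^{3/2}$ curves, which may meet transversally. Precise definitions are in Section~\ref{sec:main}.

\begin{bigthm}\label{thm:A}
For every large $m$ there is a random set $\Omega$ of at most $m$ frequencies for which the following holds with high probability. For all $u\in\cC_1$ and $0<\lambda\le\lambda_0$, every solution $\us$ of
$$
\min_v\ \|v\|_W+\lambda\|v\|_{TV}\quad\text{such that}\quad \widehat v(k)=\widehat u(k)\ \text{ for all }k\in\Omega
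$$
satisfies
$$
\|u-\us\|_2\le C\,m^{-3/4}\log^{10}m .
$$
The exponent $3/4$ cannot be improved by any linear measurements and any decoder. On the same samples, total variation minimization alone and wavelet $\ell_1$ minimization alone each have, for some $u\in\cC_1$, a solution with error at least $c\,m^{-1/2}$. Here $\lambda_0$ is a universal constant, and $C,c>0$ depend only on the class.
\end{bigthm}

The two norms perform different tasks. The wavelet norm fills in the unsampled frequencies inside a band of width $R\approx m$. The total variation then extrapolates beyond that band, and locates the edges with average accuracy about $R^{-3/2}$, well below the resolution $R^{-1}$ of the data.

Our second result, Theorem~\ref{thm:high}, replaces the total variation of the image by that of its Taylor coefficients up to order $n$. The program is still convex, and its exponent is arbitrarily close to $(n+2)/4$. This is the optimal exponent for edges of smoothness $1+n/2$.

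\subsection{Previous work on the recovery of images with edges}

The guarantees of \cite{NW} were extended to variable density Fourier sampling, and sharpened, in \cite{KW,Poon,ADX}. For piecewise smooth images on fine grids these bounds do not go beyond the exponent $1/2$.

The closest faster rate is due to Kutyniok and Lim \cite{KL}. Using shearlets, directional sampling and a sequence of $\ell_1$ problems, they obtain any exponent below $1$ for slightly more than piecewise $C^2$ images whose edge is a $C^2$ curve of nonvanishing curvature. Obstacles to proving such a gain within the standard shearlet framework are described in \cite{AFG}. The exponent $1$ is that of curvelet approximation \cite{CD}, and it does not improve when a curved edge is smoother \cite{Sch}. Adaptive representations such as bandelets \cite{LM} do approximate at higher rates, but they are computed from the whole image. We know of no earlier published convex method that recovers piecewise smooth images from Fourier samples with an exponent above $1$.

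For piecewise constant images, Holler and Wirth \cite{HW} prove exact recovery of axis-parallel edges from low frequencies, and De Castro, Duval and Petit \cite{DDP} prove stability of shapes under a source condition. Ongie and Jacob \cite{OJ} recover edges that are zero sets of trigonometric polynomials. Levinov, Yomdin and Batenkov \cite{LYB} give an algebraic method for piecewise smooth functions from a full block of low frequencies.

Several ideas in our proofs are borrowed. Sampling wavelet levels separately goes back to \cite{CR}, see also \cite{AHPR}. Dual certificates with a quadratic peak come from super-resolution \cite{CFG}, and \cite{HW} combines them with weighted Poincar\'e inequalities. The excess in Section~\ref{sec:tv} is modeled on De Giorgi's excess for minimal surfaces \cite{Maggi}. The higher order seminorm is a variant of the total generalized variation of Bredies, Kunisch and Pock \cite{BKP}. The minimax lower bound is a standard argument in the style of \cite{KT,DHM}.

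\subsection{Organization}

Section~\ref{sec:main} states the results. Section~\ref{sec:low} shows that the wavelet term recovers the low frequencies. Section~\ref{sec:tv} proves a Sobolev inequality for images that share their low frequencies, and deduces Theorem~\ref{thm:main}. Theorem~\ref{thm:high} is proved in Section~\ref{sec:high}, and Section~\ref{sec:conc} lists open questions. The appendix contains the auxiliary proofs and the lower bounds.

\section{Main results}\label{sec:main}

Functions and measures on $\T^2$ are identified with periodic ones on $\R^2$, and $\widehat v(k)=\int v(x)e^{-2\pi ik\cdot x}dx$. Vectors and tensors carry the Euclidean norm. For a vector measure $\mu$ we write $|\mu|$ for its variation and $\|\mu\|$ for its mass on $\T^2$. We put $\|g\|_{BV}=\|g\|_1+\|Dg\|$, and $\len$ denotes length. The dilate of a kernel $F$ is $F_\rho=\rho^{-2}F(\cdot/\rho)$, and $\clip_a$ is truncation to $[-a,a]$.

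\begin{definition}[Images]\label{def:class}
Fix $A\ge1$. A \emph{$C^\alpha$ edge function} is a function $\phi$ on $\T^2$ with nonempty zero set such that $\|\phi\|_{C^\alpha}\le A$ and $|\phi|+|\nabla\phi|\ge1/A$ everywhere.
\begin{enumerate}
\item An image $u$ belongs to $\cC_1$ if there are $C^{3/2}$ edge functions $\phi_1,\dots,\phi_q$, $1\le q\le A$, with
\begin{equation}\label{eq:transv}
\len\big(\{\phi_i=0,\ |\phi_j|\le t\}\big)\le At\qquad(i\ne j,\ t>0),
\end{equation}
such that on each set where the signs of all $\phi_i$ are fixed, $u$ agrees with a function of $C^2(\T^2)$ norm at most $A$.
\item For an integer $n\ge2$, the class $\cC_n$ consists of the images $u=f_0+f_1\mathbf 1_{\{\phi>0\}}$, where $\phi$ is a $C^{1+n/2}$ edge function, $\|f_0\|_{C^{n+1}},\|f_1\|_{C^{n+1}}\le A$, and $|f_1|\ge1/A$ on $\{\phi=0\}$.
\end{enumerate}
In both cases $\Gamma$ denotes the union of the zero sets.
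\end{definition}

Condition \eqref{eq:transv} holds when the curves cross transversally. Thus, for suitable $A$, the class $\cC_1$ contains polygons, overlapping ellipses, occlusions, and the usual cartoon images with $C^2$ edges.

We use a real Meyer scaling function $\psi^0$ and wavelet $\psi^1$ with $|\psi^i(x)|\le Ce^{-|x|^{1/2}}$, as constructed in \cite{DH}. Both are Schwartz functions and $\psi^0$ is even. The transform $\widehat{\psi^0}$ equals $1$ on $[-\frac13,\frac13]$ and vanishes outside $(-\frac23,\frac23)$, and $\widehat{\psi^1}(\xi)$ vanishes unless $\frac13<|\xi|<\frac43$. Let $\Psi^e=\psi^{e_1}\otimes\psi^{e_2}$ for $e\in\{0,1\}^2\setminus\{0\}$. The constant function and the periodizations of $2^j\Psi^e(2^jx-p)$, for $j\ge0$ and $p\in(\Z/2^j\Z)^2$, form an orthonormal basis of $L^2(\T^2)$. Let $c_j(v)$ be the vector of the $3\cdot4^j$ coefficients of $v$ at level $j$, and let $Q_j$ be the projection onto that level. Fix a finest level $J$ and set
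$$
R=2^J,\qquad s=RJ^3,\qquad \|v\|_W=\sum_{j=0}^J\|c_j(v)\|_1,\qquad \lambda_0=\big(4\max_e\|\nabla\Psi^e\|_{L^1(\R^2)}\big)^{-1}.
$$
The constants implied by $\lesssim$ depend only on $A$ and, where these appear, on $n$ and $\eta$. We always assume that $R$ exceeds a constant depending on the same quantities.

The Meyer basis couples frequencies in pairs. For an integer $k\neq0$ with $2^i/3<|k|<2^{i+1}/3$ let $k^*=k-2^i\sgn k$, and let $0^*=0$. This is an involution. A set $\Omega\subset\Z^2$ is \emph{mirror closed} if it is invariant under $k\mapsto-k$, $k\mapsto(k_1^*,k_2)$ and $k\mapsto(k_1,k_2^*)$. Closing a set multiplies its size by at most $8$.

\begin{definition}[Samples]
A mirror closed set $\Omega$ with $0\in\Omega\subset[-2R,2R]^2$ is \emph{admissible} if every image $d$ whose Fourier coefficients vanish on $\Omega$ satisfies
\begin{equation}\label{eq:flat}
\|c_j(d)\|_2\le\frac{\|c_j(d)\|_1}{4\sqrt s}\qquad(0\le j\le J).
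\end{equation}
\end{definition}

Admissible sets are obtained by drawing equally many frequencies at each scale, that is, with density roughly $|k|^{-2}$.

\begin{proposition}\label{prop:sample}
Let $m_0=\lceil C_0RJ^7\rceil$, with $C_0$ a large universal constant. For $0\le j\le J$ let $\Omega_j$ be all of $(\Z/2^j\Z)^2$ if $4^j\le m_0$, and otherwise let it consist of $m_0$ independent uniform draws from this group. Let $\Omega$ be the mirror closure of
$$
\bigcup_{j=0}^J\{k\in\Z^2:\ |k|_\infty<2^{j+2}/3,\ \ k\bmod 2^j\in\Omega_j\}.
$$
Then $|\Omega|\le m:=72(J+1)m_0$, and $\Omega$ is admissible with probability at least $1-1/R$.
\end{proposition}

Note that $m$ is of order $R\log^8R$. Now let $u\in BV(\T^2)$ be arbitrary and suppose that $\|y-\widehat u|_\Omega\|_2\le\varepsilon$. For a seminorm $\cR$ consider the convex program
\begin{equation}\label{eq:P}
\min_{v\in BV(\T^2)}\ \|v\|_W+\lambda\cR(v)\quad\text{such that}\quad\|\widehat v|_\Omega-y\|_2\le\varepsilon. \tag{P}
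\end{equation}
To cover inexact solvers, we say that $\us$ solves \eqref{eq:P} \emph{to accuracy} $\gamma\ge0$ if it is feasible and its objective exceeds the infimum by at most $\lambda\gamma$. Given a model image $u_0$, we collect all sources of error in
\begin{equation}\label{eq:tau}
\tau=\|u-u_0\|_{TV}+R\varepsilon+\gamma .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Omega$ be admissible and $0<\lambda\le\lambda_0$. Suppose that $\us$ solves \eqref{eq:P} to accuracy $\gamma$ with $\cR=\|\cdot\|_{TV}$. Then for every $u_0\in\cC_1$,
$$
\|u-\us\|_2\lesssim J^4\big(R^{-1/2}\delta^{1/4}+\delta\big),\qquad\text{where }\delta=R^{-1}+\tau .
$$
In particular the error is $O(R^{-3/4}\log^4R)$ when $\tau=0$.
\end{theorem}

For the second theorem fix $n\ge2$ and a length $\rho>0$. Let $G=(G_0,\dots,G_n)$, where $G_i$ is a field of bounded variation with values in $(\R^2)^{\otimes i}$, and put $G_{n+1}=0$. With the derivative index placed last, define
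\begin{equation}\label{eq:TVn}
\mu(G)=\big(DG_i-\rho^{-1}G_{i+1}\big)_{i=0}^n,\qquad \|v\|_{TV_n}=\inf\{\|\mu(G)\|:\ G_0=v\}.
\end{equation}
Here $\mu(G)$ is regarded as a single measure with values in a Euclidean space. One should think of $G_i$ as $\rho^i\nabla^iv$ away from the edges. The choice $G_1=\dots=G_n=0$ shows that $\|v\|_{TV_n}\le\|v\|_{TV}$.

\begin{theorem}\label{thm:high}
Let $\Omega$ be admissible, $0<\lambda\le\lambda_0$, $n\ge2$, $0<\eta<1$ and $\rho=R^{\eta-1}$. Suppose that $\us$ solves \eqref{eq:P} to accuracy $\gamma$ with $\cR=\|\cdot\|_{TV_n}$. Then for every $u_0\in\cC_n$ with $\tau\le1$,
$$
\|u-\us\|_2\lesssim J\big(\rho^{1/2}\delta^{1/4}+\delta^{1/2}\big),\qquad\text{where }\delta=\rho^n+\tau .
$$
In particular the error is $O(R^{-(1-\eta)(n+2)/4}\log R)$ when $\tau=0$.
\end{theorem}

The following lower bounds concern noiseless data, and assume that $A$ exceeds a constant depending on $n$.

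\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(a)] For every $n\ge1$, any $m$ continuous linear measurements on $L^2(\T^2)$ and any decoder, some $u\in\cC_n$ is recovered with error $\gtrsim m^{-(n+2)/4}$.
\item[(b)] Fix a periodic tensor product orthonormal wavelet basis, such as that of Haar, Daubechies or Meyer. Some $u\in\cC_1$ has distance $\gtrsim m^{-1/2}$ from every combination of $2m$ basis functions. Minimizing the $\ell_1$ norm over any finite set of wavelets, subject to $m$ feasible linear constraints, always has a solution of this form.
\item[(c)] For the random set $\Omega$ of Proposition~\ref{prop:sample}, the following holds with probability at least $1-1/R$. For $u(x)=\sin2\pi x_1$, some minimizer of $\|v\|_{TV}$ subject to $\widehat v|_\Omega=\widehat u|_\Omega$ has error $\gtrsim m^{-1/2}$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:A} follows from Theorem~\ref{thm:main} and Propositions~\ref{prop:sample} and~\ref{prop:lower}, on taking the largest $J$ that the budget allows.

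\medskip
{\bf Remarks.}

{\bf 1.} By Proposition~\ref{prop:lower}(a), Theorem~\ref{thm:main} is optimal up to logarithms and Theorem~\ref{thm:high} is optimal up to an arbitrarily small power of $m$. One set $\Omega$ serves for all classes, and the bounds do not depend on $\lambda\in(0,\lambda_0]$.

{\bf 2.} The proofs use that the wavelets are band-limited, that the wavelet norm stops at level $J$, and that the total variation is isotropic. We make no claim for the sum without these three features.

{\bf 3.} Parts (a) and (b) of Proposition~\ref{prop:lower} apply to all linear measurements. Part (c) applies to any set of frequencies with $O(\sqrt m)$ points on a coordinate axis, which is typical of variable density sampling. It does not rule out a better rate for total variation alone with other measurements. Nor do we claim that the wavelet term is necessary in Theorem~\ref{thm:high}.

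{\bf 4.} Total generalized variation \cite{BKP} adds up the masses of the components of $\mu(G)$, whereas \eqref{eq:TVn} combines them pointwise. The reason for the change is that an image and its derivatives jump on the same curve. With the pointwise Euclidean norm, one dual field can certify all of these jumps at once (Lemma~\ref{lem:cert}).

\section{Stable recovery of the low frequencies}\label{sec:low}

In this section we reduce both theorems to a problem in which all frequencies up to $R/2$ are known exactly. We use two geometric bounds here and later. On every ball of a small fixed radius, either $|\phi_i|$ or one partial derivative of $\phi_i$ is bounded away from zero. Hence for $r\le1$ and $t>0$,
\begin{equation}\label{eq:geom}
\len(\Gamma\cap B(x,r))\lesssim r,\qquad \big|\{|\phi_i|\le t\}\cap B(x,r)\big|\lesssim tr .
\end{equation}
We also need the following fact, which is proved in the appendix.

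\begin{lemma}\label{lem:commute}
If $\Omega$ is mirror closed, then the projection $\Pi$ onto the frequencies in $\Omega$ commutes with every $Q_j$.
\end{lemma}

\begin{proposition}\label{prop:low}
Let $\Omega$ be admissible, $0<\lambda\le\lambda_0$, $n\ge1$ and $u_0\in\cC_n$. Suppose that $\us$ solves \eqref{eq:P} to accuracy $\gamma$ for a seminorm $\cR\le\|\cdot\|_{TV}$. Then there is an image $u'=u_0+b+\zeta$, with $b$ a trigonometric polynomial, such that
\begin{gather}
\|\nabla^{n+1}b\|_1\lesssim J,\qquad\|\zeta\|_{TV}\lesssim J\tau,\qquad\|u-u'\|_2\lesssim R^{-(n+1)/2}+\tau,\label{eq:low1}\\
\widehat{\us}(k)=\widehat{u'}(k)\ \text{ for }|k|_\infty\le R/2,\qquad \cR(\us)\le\cR(u')+\gamma.\label{eq:low2}
\end{gather}
\end{proposition}

\begin{proof}\leavevmode
\begin{description}
\item[Tube constraint.] Both $u$ and $\us$ are feasible, so $\|\Pi(\us-u)\|_2\le2\varepsilon$ and $\|\Pi(\us-u)\|_{TV}\lesssim R\varepsilon$. Put
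$$
u_1=u+\Pi(\us-u),\qquad d=\us-u_1 .
$$
Then $\|u_1-u_0\|_{TV}\lesssim\tau$ and $\Pi d=0$. By Lemma~\ref{lem:commute}, also $\Pi Q_jd=0$ for every $j$.

\item[Cone constraint at each level.] Fix $j\le J$ and let $c=c_j(u_1)$, $h=c_j(d)$. The image $\us-Q_jd$ is feasible. Its coefficients at level $j$ are $c$, and its other coefficients are those of $\us$. Comparing objectives and using the definition of $\lambda_0$,
$$
\|c+h\|_1\le\|c\|_1+\lambda\|Q_jd\|_{TV}+\lambda\gamma\le\|c\|_1+\tfrac14\|h\|_1+\lambda\gamma .
$$
If $S$ indexes the $s$ largest entries of $c$, then $\|c+h\|_1\ge\|c\|_1+\|h\|_1-2\|h_S\|_1-2\sigma_s(c)$. By \eqref{eq:flat}, $\|h_S\|_1\le\sqrt s\|h\|_2\le\frac14\|h\|_1$. Therefore
\begin{equation}\label{eq:cone}
\|c_j(d)\|_1\le8\sigma_s(c_j(u_1))+4\lambda\gamma .
\end{equation}

\item[Compressibility.] Let $L=J^{5/2}$. By \eqref{eq:geom}, at most $CL2^j\le s$ wavelets of level $j$ have their center $2^{-j}p$ within distance $L2^{-j}$ of $\Gamma$. On the ball of radius $L2^{-j}$ about any other center, $u_0$ agrees with one $C^{n+1}$ function. By the vanishing moments and the decay of $\Psi^e$, the corresponding coefficient is $O(2^{-j(n+2)}+2^{-j}e^{-\sqrt L/2})=O(2^{-j(n+2)})$. Thus $\sigma_s(c_j(u_0))\lesssim2^{-jn}$. Since $\Psi^e$ is a partial derivative of a Schwartz function, $\|c_j(v)\|_1\lesssim\|v\|_{TV}$ for all $v$. Now \eqref{eq:cone} gives
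\begin{equation}\label{eq:level}
\|c_j(d)\|_1\lesssim2^{-jn}+\tau\qquad(0\le j\le J).
\end{equation}
\end{description}

Set $u'=u_1+\sum_{j\le J}Q_jd$. Since $0\in\Omega$, the mean of $d$ is zero, so $\us-u'=\sum_{j>J}Q_jd$ has no frequencies with $|k|_\infty\le R/2$. The image $u'$ has the same samples and the same wavelet norm as $\us$. This proves \eqref{eq:low2}.

Let $b$ be the sum of the $Q_jd$ with $j\le J$ and $2^{-jn}\ge\tau$, and let $\zeta=u'-u_0-b$. We have $\|\nabla^{i+1}Q_jd\|_1\lesssim2^{ji}\|c_j(d)\|_1$ for $0\le i\le n$, so \eqref{eq:level} gives the first two bounds in \eqref{eq:low1}. If $4^j\le s$, then \eqref{eq:flat} and the Cauchy--Schwarz inequality force $c_j(d)=0$. Hence
$$
\|u-u'\|_2\le2\varepsilon+\sum_{j\le J,\ 4^j>s}\frac{\|c_j(d)\|_1}{4\sqrt s}\lesssim R^{-(n+1)/2}+\tau ,
$$
which is the third bound.
\end{proof}

\section{A strengthened Sobolev inequality near edges}\label{sec:tv}

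The difference $w=\us-u'$ has no low frequencies, but its total variation need not be small, since two copies of an edge do not cancel unless they coincide. We therefore need inequalities that disregard the part of $Dw$ lying on the edge. The first one is proved in the appendix.

Let $\Phi=(\psi^0\otimes\psi^0)^2$, and let $K$ be the convolution of $\Phi$ with the probability density proportional to $(1+|x|^2)^{-4}$. Both kernels are even probability densities with spectrum in $[-\frac43,\frac43]^2$. Moreover $K$ is comparable to $(1+|x|)^{-8}$, $|\nabla K|\le CK$, and $\Phi\le CK$.

\begin{lemma}[Weighted Poincar\'e inequality]\label{lem:poinc}
Let $t$ be a function with $|\nabla t|,|\nabla^2t|\le B$ and $|t|+|\nabla t|\ge1/B$. Let $\int$ denote either integration over $\T^2$, in which case $t$ is periodic, or integration over $\R^2$ with weight $K$. There are $C,\epsilon_0>0$, depending only on $B$, such that for $0<\epsilon\le\epsilon_0$ and $\omega=\min(1,|t|/\epsilon)$,
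$$
\int|h|\le C\min\Big(\int|\Phi_\epsilon*h|,\ \int|\Phi_\epsilon*(\omega h)|\Big)+C\epsilon\int\omega\,|Dh|
$$
for every vector valued $h$ with $\int|h|+\int|Dh|<\infty$.
\end{lemma}

In the rest of this section $\rho=C_1/R$, with $C_1$ a large universal constant, and $K^z(y)=K_\rho(y-z)$. Suppose that a line $\ell(z)$ and a unit vector $\theta(z)$ are attached to each point $z$, and put $\omega_z=\min(1,\dist(\cdot,\ell(z))/\rho)$. The \emph{local mass} and the \emph{excess} of a periodic $\R^2$-valued measure $\mu$ are
$$
M_\mu(z)=\int_{\R^2}K^z\,|\mu|,\qquad X_\mu(z)=\int_{\R^2}K^z\big(\omega_z^2|\mu|+|\mu|-\theta(z)\cdot\mu\big).
$$
The excess is small when, near $z$, the measure lies close to $\ell(z)$ and points along $\theta(z)$. Both quantities are subadditive in $\mu$, and $0\le X_\mu\le3M_\mu$.

\begin{proposition}[Sobolev inequality with excess]\label{prop:sob}
Suppose that $v_1,v_2\in BV(\T^2)$ have the same Fourier coefficients for $|k|_\infty\le R/2$. Then
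$$
\|v_1-v_2\|_2^2\le C\rho^2\int_{\T^2}(M_{Dv_1}+M_{Dv_2})^{3/2}(X_{Dv_1}+X_{Dv_2})^{1/2}\,dz .
$$
\end{proposition}

\begin{proof}
Let $w=v_1-v_2$ and fix $z$. Apply Lemma~\ref{lem:poinc} in the variable $(y-z)/\rho$, with $t$ the signed distance to the line, $B=1$ and $\epsilon=\min(1,\epsilon_0)$. If $C_1$ is large, then $\Phi_{\epsilon\rho}*w=0$, and we obtain
\begin{equation}\label{eq:locP}
\rho^{-1}\int K^z|w|\le C\int K^z\omega_z|Dw| .
\end{equation}
The classical proof of the Sobolev inequality gives $\|f\|_2^2\le\int|\theta\cdot Df|\int|\theta^\perp\cdot Df|$ for $f\in BV(\R^2)$. We apply it to $f=K^zw$. By \eqref{eq:locP} and $|\nabla K^z|\le C\rho^{-1}K^z$,
$$
\|K^zw\|_{L^2(\R^2)}^2\le C\Big(\int K^z|Dw|\Big)\Big(\int K^z\big(|\theta^\perp\cdot Dw|+\omega_z|Dw|\big)\Big).
$$
A unit vector $\nu$ satisfies $|\theta^\perp\cdot\nu|^2\le2(1-\theta\cdot\nu)$. So the Cauchy--Schwarz inequality bounds the second factor by $C\sum_i(M_{Dv_i}X_{Dv_i})^{1/2}$. The first factor is at most $\sum_iM_{Dv_i}$. Finally, the integral of the left side over $z\in\T^2$ equals $\rho^{-2}\|K\|_2^2\|w\|_2^2$.
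\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take $u'$ from Proposition~\ref{prop:low} with $n=1$, and write
\begin{equation}\label{eq:decomp}
Du'=\mu_\Gamma+g+D\zeta,\qquad\|g\|_{BV}\lesssim J,\qquad\|D\zeta\|\lesssim J\tau .
\end{equation}
Here $\mu_\Gamma$ is the jump part of $Du_0$, and $g$ is the sum of $\nabla b$ and the piecewise gradient of $u_0$. On $\{\phi_i=0\}$ we have $\mu_\Gamma=a\nu\len$, where $a$ is the jump and $\nu=\nabla\phi_i/|\nabla\phi_i|$.

For each $z$ choose, measurably and periodically, a nearest point $x\in\Gamma$ and a curve $\{\phi_i=0\}$ through it. Let $\ell(z)$ be the tangent line at $x$, and let $\theta(z)=\sgn(a(x))\nu(x)$. Either sign may be taken if $a(x)=0$ or if $x$ lies on two curves. Write $M$ and $X$ for the local mass and the excess of $\mu_\Gamma$.

\begin{lemma}\label{lem:edge}
We have $\|M\|_\infty\lesssim1/\rho$, $\int M\lesssim1$ and $\int X\lesssim\rho$.
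\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:geom}. For $y\in\{\phi_i=0\}$ let $\Delta(y)=\min_{j\ne i}|\phi_j(y)|$, with $\Delta=\infty$ if $q=1$. The point $x$ chosen for $z$ satisfies $|x-y|\le2|z-y|$.

Suppose that $2A|z-y|<\Delta(y)$. Then $x$ lies on the same curve as $y$, and the other edge functions have the same signs at $x$ and $y$. Consequently
$$
\dist(y,\ell(z))\lesssim|z-y|^{3/2},\qquad|\nu(x)-\nu(y)|^2\lesssim|z-y|,\qquad|a(x)-a(y)|\lesssim|z-y| .
$$
The quantity $|a(y)|-\theta(z)\cdot a(y)\nu(y)$ equals $\frac12|a(y)||\nu(x)-\nu(y)|^2$ if $a(x)a(y)>0$, and otherwise it is at most $2|a(x)-a(y)|$. In both cases it is $O(|z-y|)$.

For all other pairs $z,y$ we use only that $a$ is bounded. By \eqref{eq:transv}, $\len(\{y\in\Gamma:\Delta(y)\le2A|h|\})\lesssim|h|$. Substituting $z=y+h$ gives
$$
\int_{\T^2}X\lesssim\int_{\R^2}K_\rho(h)\big(\rho^{-2}|h|^3+|h|\big)\,dh\lesssim\rho ,
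$$
as claimed.
\end{proof}

We will use the trace inequality of Meyers and Ziemer \cite{MZ}: if a positive measure $\sigma$ on $\T^2$ satisfies $\sigma(B(x,r))\lesssim r$ for all balls, then for smooth $f$,
\begin{equation}\label{eq:trace}
\int|f|\,d\sigma\lesssim\|f\|_{BV}.
\end{equation}

\begin{lemma}\label{lem:dual}
There is a vector field $Y$ with spectrum in $\{|k|_\infty\le4/(3\rho)\}$ such that $|Y|\le1$ and
$$
\|u'\|_{TV}-\int Y\cdot Du'\lesssim J^4\delta .
$$
\end{lemma}

\begin{proof}
Let $T$ be the set of points within $J^3\rho$ of $\Gamma$. Put $\Theta=\theta$ on $T$ and $\Theta=g/|g|$ elsewhere, with $0/0=0$. Let $Y=\Phi_\rho*\Theta$. The quantity to be bounded is $\int_{\T^2}I(z)\,dz$, where
$$
I(z)=\int\Phi_\rho(y-z)\big(|Du'|-\Theta(z)\cdot Du'\big)(dy).
$$
By \eqref{eq:decomp} and subadditivity,
$$
I(z)\le2\Phi_\rho*|D\zeta|(z)+\begin{cases}CX(z)+2\Phi_\rho*|g|(z),&z\in T,\\[2pt] 2\Phi_\rho*|\mu_\Gamma|(z)+2\int\Phi_\rho(y-z)|g(y)-g(z)|\,dy,&z\notin T.\end{cases}
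$$
The terms with $D\zeta$ and $X$ integrate to $O(J\tau+\rho)$. By \eqref{eq:geom}, inequality \eqref{eq:trace} applies to $\sigma=\mathbf 1_T/(J^3\rho)$, so $\int_T\Phi_\rho*|g|\lesssim J^4\rho$. The decay of $\Phi$ gives $\int_{T^c}\Phi_\rho*|\mu_\Gamma|\lesssim e^{-J^{3/2}}\le\rho$. The last term integrates to $O(\rho\|Dg\|)=O(J\rho)$.
\end{proof}

The next step turns the global inequality $\|\us\|_{TV}\le\|u'\|_{TV}+\gamma$ into a local one. Consider the positive measure $e=|D\us|-Y\cdot D\us$. By \eqref{eq:low2} we have $\int Y\cdot D\us=\int Y\cdot Du'$, so Lemma~\ref{lem:dual} gives
$$
\|e\|\lesssim J^4\delta .
$$
Let $0\le\chi\le CK^z$ have spectrum in $[-2/\rho,2/\rho]^2$. The periodization of $\chi Y$ is a trigonometric polynomial of degree at most $4/\rho\le R/2$. Therefore
\begin{equation}\label{eq:compare}
\int\chi|D\us|=\int\chi Y\cdot Du'+\int\chi\,de\le\int\chi|Du'|+\int\chi\,de .
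\end{equation}
We use \eqref{eq:compare} for $\chi=K^z$ and for $\chi=K^z(1-\frac{\sin t}{t})$, where $\rho t$ is the signed distance to $\ell(z)$. The second function is comparable to $K^z\omega_z^2$. Since also $\int K^z\theta\cdot D\us=\int K^z\theta\cdot Du'$, we find
$$
M_{D\us}\le M_{Du'}+K_\rho*e,\qquad X_{D\us}\lesssim X_{Du'}+K_\rho*e .
$$

Let $F=K_\rho*(|g|+|D\zeta|+e)$. Proposition~\ref{prop:sob} now gives
$$
\|\us-u'\|_2^2\lesssim\rho^2\int(M+F)^{3/2}(X+F)^{1/2}\lesssim\rho^2\int F^2+\rho^2\Big(\int M^2\Big)^{1/2}\Big(\int M(X+F)\Big)^{1/2}.
$$
In the last step we treated the sets $\{F\ge M\}$ and $\{F<M\}$ separately and used $X\le3M$. By Lemma~\ref{lem:edge}, $\int M^2\lesssim1/\rho$ and $\int MX\lesssim1$. By \eqref{eq:trace},
$$
\int M\,(K_\rho*|g|)=\int(K_\rho*K_\rho*|g|)\,|\mu_\Gamma|\lesssim J,
$$
and so $\int MF\lesssim J^4\delta/\rho$. The Sobolev inequality $\|g\|_2\lesssim\|g\|_{BV}$ and the bound $\|K_\rho\|_2\lesssim1/\rho$ give $\|F\|_2\lesssim J^4\delta/\rho$. Altogether
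$$
\|\us-u'\|_2^2\lesssim(J^4\delta)^2+\rho\,(J^4\delta)^{1/2}.
$$
Since $\|u-u'\|_2\lesssim\delta$ by \eqref{eq:low1}, Theorem~\ref{thm:main} follows. \qed

\section{Proof of Theorem \ref{thm:high}}\label{sec:high}

Now $\rho=R^{\eta-1}$ and $u_0=f_0+f_1\mathbf 1_E$ with $E=\{\phi>0\}$. Put $\alpha=1+n/2\ge2$. On $\Gamma$ let $\nu_\Gamma=\nabla\phi/|\nabla\phi|$, and let $a=(\rho^i\nabla^if_1)_{i=0}^n$ be the list of jumps of the scaled derivatives of $u_0$.

Let $\tilde\phi$ and $\tilde f$ be the convolutions of $\phi$ and $f_1$ with $(\psi^0\otimes\psi^0)_\rho$, and put $\tilde a=(\rho^i\nabla^i\tilde f)_{i=0}^n$. This kernel has integral one and all of its higher moments vanish. Hence
\begin{equation}\label{eq:smooth}
|\phi-\tilde\phi|\lesssim\rho^\alpha,\qquad|\nabla\phi-\nabla\tilde\phi|\lesssim\rho^{\alpha-1},\qquad|\nabla^2\tilde\phi|\lesssim1,\qquad|a-\tilde a|\lesssim\rho^{n+1}.
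\end{equation}
In particular $\tilde\Gamma=\{\tilde\phi=0\}$ is a smooth curve within Hausdorff distance $O(\rho^\alpha)$ of $\Gamma$. It has a tubular neighborhood of width $\gtrsim1$, and $|\tilde\phi|$ is comparable to the distance from $\tilde\Gamma$. Set
$$
\omega=\min(1,|\tilde\phi|/\rho),\qquad\text{so that }\omega\lesssim\rho^{n/2}\text{ on }\Gamma .
$$
We need two preliminary lemmas. The divergence of a tensor field is taken in its last index.

\begin{lemma}[Dual certificate]\label{lem:cert}
There is a smooth field $Y=(Y_0,\dots,Y_n)$ on $\T^2$, with $Y_i$ taking values in $(\R^2)^{\otimes(i+1)}$, such that
\begin{enumerate}
\item[(i)] $Y_{i-1}=-\rho\dv Y_i$ for $1\le i\le n$, and $|\nabla^kY|\le C_k\rho^{-k}$ for all $k$;
\item[(ii)] $1-|Y|^2\gtrsim\omega^2$ everywhere, and $\omega\gtrsim1$ wherever $|Y_0|<1/2$;
\item[(iii)] $|a|-Y\cdot(a\otimes\nu_\Gamma)\lesssim\rho^n$ on $\Gamma$.
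\end{enumerate}
The constants $C_k$ depend only on $k$, $n$ and $A$.
\end{lemma}

\begin{proof}
\emph{A one-dimensional profile.} Let $\chi\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac12,\frac12]$. Choose $p\in C_c^\infty(-1,1)$ with $p(r)=1-r^2$ near $0$ and $0\le p(r)<1$ for $r\ne0$. Let $I$ be the $n$-fold primitive of $p$ from $0$. On each side of $[-1,1]$ it is a polynomial of degree less than $n$. So the $n$th derivative of $P(r)=I(r)\chi(r/T)$ equals $p$ for $|r|\le T/2$ and is $O(1/T)$ elsewhere. For a large constant $T$ we get $|P^{(n)}(r)|\le1-c\min(1,r^2)$.

Put $p_0(r)=S^{-n}P(Sr)$ with $S\ge T$. For $k<n$ we have $|p_0^{(k)}(r)|\le CS^{-1}\min(1,S|r|)$. Fixing $S$ large, we obtain $p_0\in C_c^\infty(-1,1)$ with
\begin{equation}\label{eq:profile}
V(r):=\sum_{k=0}^np_0^{(k)}(r)^2\le1-cr^2\qquad(|r|\le1).
\end{equation}
Moreover $p_0^{(n)}(0)=1$, and all other derivatives of $p_0$ of order $0$ to $n+1$ vanish at $0$. For $1\le l\le n$ let $p_l(r)=\chi(r)r^{n-l}/(n-l)!$, and let $p_*(r)=\chi(r)r^{n+1}/(n+1)!$.

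\emph{Normal coordinates.} Let $t$ be the signed distance to $\tilde\Gamma$, positive where $\tilde\phi>0$. Let $\nu=\nabla t$, let $\pi$ be the nearest point projection onto $\tilde\Gamma$, and let $\kappa=(\Delta t)\circ\pi$ be the curvature. Put $r=-t/\rho$ and $\Lambda=1+t\kappa$, so that $\Delta t=\kappa/\Lambda$. If a tensor field $Z$ is constant along normal lines, as $\nu$ is, then for any smooth function $f$ of one variable
\begin{equation}\label{eq:div}
-\rho\dv\big(\Lambda^{-1}f(r)\,Z\otimes\nu\big)=\Lambda^{-1}f'(r)\,Z .
\end{equation}

Call a function on the tube $|t|\le\rho$ \emph{tame} if its $k$th derivatives are bounded by $C_k\rho^{-k}$ for all $k\ge0$, and \emph{small} if it is $\rho$ times a tame function. Both classes are preserved by $\rho\nabla$ and by multiplication with tame functions. The fields $\nabla\tilde\phi$, $\nabla^2\tilde\phi$ and $\nabla^i\tilde f$, $i\le n$, are tame, being convolutions of bounded functions at scale $\rho$. The function $\rho^{-1}\tilde\phi(\rho\,\cdot)$ has bounded derivatives of all positive orders, and its gradient is bounded below near its zero set. By the implicit function theorem, $r$ and $\nu$ are tame, and composition with $\pi$ preserves tameness. It follows that $\kappa$ is tame and $\Lambda^{-1}-1$ is small.

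Let $U=(U_0,\dots,U_n)=(\tilde a/|\tilde a|)\circ\pi$. Since $|\tilde f|\ge1/(2A)$ on the tube, the fields $U_1,\dots,U_n$ and $U_0-\sgn U_0$ are small.

\emph{The field.} Define the small function
$$
\beta=-\frac1{U_0}\Big(\rho\kappa+\sum_{i=1}^nU_i\cdot(U_{i-1}\otimes\nu)\Big),
$$
which is constant along normals. On the tube set
$$
Y_n=\Lambda^{-1}\Big(\beta\,p_*(r)\,\nu^{\otimes(n+1)}+\sum_{l=0}^np_l(r)\,U_l\otimes\nu^{\otimes(n+1-l)}\Big),
$$
extend it by zero, and define $Y_{i-1}=-\rho\dv Y_i$. Then (i) holds. By \eqref{eq:div}, for $|r|<1/2$,
$$
Y_i=\Lambda^{-1}\Big(\beta\,\frac{r^{i+1}}{(i+1)!}\,\nu^{\otimes(i+1)}+\sum_{l=0}^ip_l^{(n-i)}(r)\,U_l\otimes\nu^{\otimes(i+1-l)}\Big).
$$
The terms with $l>i$ have disappeared because $p_l^{(n-l+1)}=0$ there. At $r=0$ this formula gives $Y=U\otimes\nu$, so $|Y|=1$, and
$$
\tfrac12\partial_r|Y|^2=\rho\kappa+\beta U_0+\sum_{i=1}^nU_i\cdot(U_{i-1}\otimes\nu)=0 .
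$$
On the whole tube, \eqref{eq:div} applied to the term $l=0$ shows that $Y_i-\sgn(U_0)\,p_0^{(n-i)}(r)\,\nu^{\otimes(i+1)}$ is small. So along each normal, $|Y|^2-V(r)$ has second derivative $O(\rho)$ in $r$. It vanishes at $r=0$ together with its first derivative. By \eqref{eq:profile},
\begin{equation}\label{eq:peak}
r^2\lesssim1-|Y|^2\lesssim r^2\qquad(|r|\le1).
\end{equation}
Since $Y=0$ outside the tube, this gives the first part of (ii). The second part holds because $|Y_0|=1-O(\rho)$ on $\tilde\Gamma$ and $|\nabla Y_0|\lesssim1/\rho$.

On $\Gamma$ we have $|r|\lesssim\rho^{n/2}$. By \eqref{eq:smooth}, $Y$ is within $O(\rho^{n/2})$ of the unit vector $Z=(a/|a|)\otimes\nu_\Gamma$ there. Now (iii) follows from \eqref{eq:peak} and the identity
\begin{equation}\label{eq:ident}
2(1-Y\cdot Z)=|Y-Z|^2+1-|Y|^2,
\end{equation}
valid for every unit vector $Z$.
\end{proof}

\begin{lemma}\label{lem:chain}
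Let $H=(H_0,\dots,H_n)$ be as in \eqref{eq:TVn}, and suppose that $\widehat{H_0}(k)=0$ for $|k|_\infty\le R/2$. Then
$$
\|H_0\|_1+\|H_1\|_1\lesssim\rho\int\omega\,|\mu(H)| .
$$
\end{lemma}

\begin{proof}
Write $\mu=\mu(H)$, $x_i=\|H_i\|_1$ and $N=\rho\int\omega|\mu|$. We use Lemma~\ref{lem:poinc} on $\T^2$ with $t=\tilde\phi$ and $\epsilon=\vartheta\rho$, where $0<\vartheta\le1$ is a constant. Its weight $\omega'=\min(1,|\tilde\phi|/\epsilon)$ is at most $\omega/\vartheta$. Since $DH_i=\rho^{-1}H_{i+1}+\mu_i$,
$$
\epsilon\int\omega'|DH_i|\le\vartheta x_{i+1}+N .
$$
For $i\ge1$ we have $\omega'H_i=\rho\big(D(\omega'H_{i-1})-H_{i-1}\otimes\nabla\omega'-\omega'\mu_{i-1}\big)$. Hence $\|\Phi_\epsilon*(\omega'H_i)\|_1\le C\vartheta^{-1}(x_{i-1}+N)$, and
$$
x_i\le C\vartheta^{-1}(x_{i-1}+N)+C\vartheta x_{i+1}\qquad(1\le i\le n),
$$
with $C$ independent of $\vartheta$. Start from $x_{n+1}=0$ and descend in $i$, choosing $\vartheta$ at each step so that the last term is absorbed. This gives $x_i\lesssim x_{i-1}+N$ for $1\le i\le n$. Finally, for fixed $\vartheta$ and large $R$ we have $\Phi_\epsilon*H_0=0$, because $R\rho=R^\eta$. So $x_0\le C\vartheta x_1+CN$, and one more absorption finishes the proof.
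\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:high}.} Take $u'=u_0+b+\zeta$ from Proposition~\ref{prop:low} and let $w=\us-u'$. Define $G'$ by $G_0'=u'$ and $G'_i=\rho^i\big(\nabla^i(f_0+b)+\mathbf 1_E\nabla^if_1\big)$ for $1\le i\le n$. Then
$$
\mu':=\mu(G')=a\otimes\nu_\Gamma\,\len|_\Gamma+\mu'',\qquad\|\mu''\|\lesssim J\delta .
$$
Indeed the only nonzero components of $\mu''$ are $\mu_0''=D\zeta$ and $\mu''_n=\rho^n\big(\nabla^{n+1}(f_0+b)+\mathbf 1_E\nabla^{n+1}f_1\big)$. By \eqref{eq:low2} there is $G^\sharp$ with $G_0^\sharp=\us$ for which $\ms=\mu(G^\sharp)$ satisfies $\|\ms\|\le\|\mu'\|+\delta\lesssim J$. Let $H=G^\sharp-G'$, so that $H_0=w$.

\begin{description}
\item[Concentration on the edge.] Lemma~\ref{lem:chain} gives the rough bound $\|w\|_1\lesssim\rho J\le1$. Integrate by parts and use Lemma~\ref{lem:cert}(i). All terms containing $H_1,\dots,H_n$ cancel, leaving
$$
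\int Y\cdot(\ms-\mu')=-\int w\dv Y_0 .
$$
By Jackson's theorem, $\dv Y_0$ is uniformly within $C_k\rho^{-1}(R\rho)^{-k}$ of a trigonometric polynomial of degree at most $R/2$, to which $w$ is orthogonal. Taking $k$ large in terms of $n$ and $\eta$, the integral is $O(\rho^n)$. Together with Lemma~\ref{lem:cert}(iii), this gives
$$
\int\big(|\ms|-Y\cdot\ms\big)\le\int\big(|\mu'|-Y\cdot\mu'\big)+\delta+O(\rho^n)\lesssim J\delta .
$$
Write $\ms=Z|\ms|$ with $|Z|=1$. By \eqref{eq:ident}, Lemma~\ref{lem:cert}(ii) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:conc}
\int\big(|Z-Y|+\omega\big)|\ms|\lesssim J\sqrt\delta .
\end{equation}

\item[The $L^1$ error.] We also have $\int\omega|\mu'|\lesssim\rho^{n/2}+J\delta\lesssim J\sqrt\delta$. Applying Lemma~\ref{lem:chain} again,
\begin{equation}\label{eq:L1}
\|w\|_1+\|H_1\|_1\lesssim\rho J\sqrt\delta .
\end{equation}

\item[The $L^2$ error.] It remains to control the large values of $w$. Let $v=w+f_1\mathbf 1_E$ and $o=v-\clip_{A+1}(v)$. Then $|o|\le|w|$ and $|w-o|\le2A+1$, and $|w|\ge1$ wherever $o\ne0$. In particular
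\begin{equation}\label{eq:bounded}
\|w-o\|_2^2\lesssim\|w\|_1 .
\end{equation}
From $Dw=\ms_0-\mu'_0+\rho^{-1}H_1$ we get
$$
Dv=\ms_0-D\zeta+\rho^{-1}H_1+\mathbf 1_E\nabla f_1 .
$$
By the chain rule in $BV$ \cite{AFP}, $Do$ is $Dv$ multiplied by a Borel function with values in $[0,1]$ that vanishes Lebesgue almost everywhere on $\{o=0\}$. Let $\xi=Y_0/\max(|Y_0|,\frac12)$. Then $|\xi|\le1$ and $|\dv\xi|\lesssim1/\rho$, and by subadditivity
$$
\int\big(|Do|-\xi\cdot Do\big)\le\int\big(|\ms_0|-\xi\cdot\ms_0\big)+2\|D\zeta\|+2\rho^{-1}\|H_1\|_1+2A\|w\|_1 .
$$
By Lemma~\ref{lem:cert}(ii), $|Y_0|-\xi\cdot Y_0\lesssim\omega$, and so $|Z_0|-\xi\cdot Z_0\lesssim|Z-Y|+\omega$. Thus \eqref{eq:conc} and \eqref{eq:L1} bound the right side by $O(J\sqrt\delta)$. Also $|\int\xi\cdot Do|\lesssim\|w\|_1/\rho\lesssim J\sqrt\delta$. The Sobolev inequality now yields
$$
\|o\|_2\lesssim\|o\|_{TV}+\|o\|_1\lesssim J\sqrt\delta .
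$$
\end{description}
Combining this with \eqref{eq:L1} and \eqref{eq:bounded} gives $\|w\|_2\lesssim J(\rho^{1/2}\delta^{1/4}+\delta^{1/2})$. By \eqref{eq:low1}, $\|u-u'\|_2\lesssim\delta^{1/2}$, and the theorem follows. \qed

\section{Conclusion}\label{sec:conc}

On piecewise smooth images, the sum of the total variation and a wavelet norm reaches an accuracy that neither norm reaches alone from the same variable density samples. This gives a quantitative explanation of the observation with which \cite{NW} ends. The exponent $3/4$ is optimal for $C^{3/2}$ edges, and a higher order total variation gives nearly optimal exponents for smoother edges, without any directional dictionary.

Several questions remain. We do not know whether the ordinary total variation in \eqref{eq:P} can exceed the exponent $3/4$ when the edges are smoother. For $C^\alpha$ edges our results require pieces of smoothness $2\alpha-1$, although the minimax rate suggests that smoothness $\alpha$ should be enough. Theorem~\ref{thm:high} also excludes junctions and edges whose contrast vanishes. Finally, it would be useful to know whether compactly supported wavelets can take the place of Meyer wavelets.

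\appendix
\section{Proofs of Lemmas and Propositions}

\subsection{Proofs of Lemma \ref{lem:commute} and Proposition \ref{prop:sample}}

The unitary discrete Fourier transform of the level $j$, type $e$ wavelet coefficients of $v$ is
\begin{equation}\label{eq:dft}
l\mapsto\sum_{k\equiv l\ (\mathrm{mod}\ 2^j)}\widehat v(k)\,\overline{\widehat{\Psi^e}(k/2^j)} .
\end{equation}
Hence, in the Fourier basis, the $(k,k')$ entry of $Q_j$ vanishes unless $k\equiv k'\pmod{2^j}$ and $\widehat{\Psi^e}(k/2^j)\widehat{\Psi^e}(k'/2^j)\ne0$ for some $e$. Suppose that this holds and that $k_i\ne k_i'$. Then $k_i$ and $k_i'$ have opposite signs, since otherwise they would differ by less than $2^j$. The support conditions leave two possibilities. Either $|k_i|+|k_i'|=2^j$ and both terms lie in $(2^j/3,2^{j+1}/3)$, or $|k_i|+|k_i'|=2^{j+1}$ and both lie in $(2^{j+1}/3,2^{j+2}/3)$. In each case $k_i'=k_i^*$. So $Q_j$ has no entries between $\Omega$ and its complement, which proves Lemma~\ref{lem:commute}.

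In Proposition~\ref{prop:sample} each residue has at most $9$ representatives, which gives the bound on $|\Omega|$. Also $0\in\Omega\subset[-2R,2R]^2$. If $\widehat d$ vanishes on $\Omega$, then by \eqref{eq:dft} each of the three arrays in $c_j(d)$ has a discrete Fourier transform vanishing on $\Omega_j$. It suffices to prove \eqref{eq:flat} for one such array $h$, and we may assume that $N=4^j>m_0$.

We use the following theorem \cite[Theorem 12.31]{FR}. Draw $m_0\ge Ct\log^4N$ rows independently and uniformly from an $N\times N$ unitary matrix with entries of modulus $N^{-1/2}$. After rescaling, the resulting matrix has the RIP of order $t$ and level $1/2$ with probability at least $1-N^{-\log^3N}$.

With $t=144s$, this holds at all the relevant levels with probability at least $1-1/R$. Split $h$ into blocks $h_0,h_1,\dots$ of $t$ entries, in order of decreasing magnitude. Then $\sum_{i\ge1}\|h_i\|_2\le\|h\|_1/\sqrt t$, and the RIP gives $\|h_0\|_2\le\sqrt3\sum_{i\ge1}\|h_i\|_2$. Hence $\|h\|_2\le3\|h\|_1/\sqrt t=\|h\|_1/(4\sqrt s)$. \qed

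\subsection{Proof of Lemma \ref{lem:poinc}}

Assume that $\epsilon\le\min(1,1/(2B))$, and let $I=\int|h|\mathbf 1_{\{|t|<\epsilon\}}$. The Lipschitz field $F=\clip_\epsilon(t)\nabla t$ satisfies
$$
|F|\le B\epsilon\omega,\qquad\dv F\ge(2B)^{-2}\mathbf 1_{\{|t|<\epsilon\}}-2B\epsilon .
$$
Integrate the second inequality against $|h|$ and then by parts. Since $|D|h||\le|Dh|$ and $|\nabla K|\le CK$,
\begin{equation}\label{eq:hardy}
I\le C\epsilon\int\omega|Dh|+C\epsilon\int|h| .
\end{equation}
Both kinds of integral satisfy $\int|\Phi_\epsilon*f|\le C\int|f|$ and $\int|f-\Phi_\epsilon*f|\le C\epsilon\int|Df|$. In the weighted case this follows from $K(x+y)\le C(1+|y|)^8K(x)$. Since $|\nabla\omega|\le B\epsilon^{-1}\mathbf 1_{\{|t|<\epsilon\}}$,
$$
\int|\omega h-\Phi_\epsilon*(\omega h)|\le C\epsilon\int\omega|Dh|+CI,\qquad\int|h-\omega h|+\int|\Phi_\epsilon*(h-\omega h)|\le CI .
$$
The triangle inequality gives the lemma with an extra term $CI$ on the right. Insert \eqref{eq:hardy} and take $\epsilon_0$ so small that $C\epsilon\int|h|$ is absorbed by the left side. \qed

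\subsection{Proof of Proposition \ref{prop:lower}}

(a) The measurements amount to at most $N=2m$ real ones. Fix a small nonzero $\beta\in C_c^\infty(0,1)$. For $a\in[-1,1]^{2N}$ let
$$
h_a(x_1)=(2N)^{-1-n/2}\sum_{i=1}^{2N}a_i\,\beta(2Nx_1-i+1),\qquad u_a=\mathbf 1_{\{\sin2\pi(x_2-h_a(x_1))>0\}} .
$$
Then $u_a\in\cC_n$. A nonzero polynomial $p$ of degree at most $N$ is nonzero at $N$ or more of the points $1,\dots,2N$. By compactness there is $T$ such that, for all $p$ on the unit sphere of this $(N+1)$-dimensional space, at least $N$ of the numbers $a_i(p)=\clip_1(Tp(i))$ equal $\pm1$. The map $p\mapsto a(p)$ is odd and continuous. By the Borsuk--Ulam theorem, $u_a$ and $u_{-a}$ have the same measurements for some $a=a(p)$. But $\|u_a-u_{-a}\|_2^2=4\|h_a\|_1\gtrsim N^{-1-n/2}$.

(b) Let $f=\mathbf 1_{[0,1/2]}$ on the circle, $f_a=f(\cdot-a)$, and $u_a(x)=f_a(x_1)\in\cC_1$. Each univariate wavelet coefficient of $f_a$ at level $j$ gives rise to $2^j$ equal coefficients of $u_a$, with the same total energy. Choose $j$ with $4m\le2^j<8m$. Any $2m$ coefficients then miss at least half of the energy at levels $j$ and above. This energy is $\|f_a-Pf_a\|_2^2$, where $P$ is an orthogonal projection of rank $2^j$. With $e_k(x)=e^{2\pi ikx}$, its average over $a$ is
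$$
\sum_k|\widehat f(k)|^2\big(1-\|Pe_k\|_2^2\big).
$$
We have $\|Pe_k\|_2\le1$, $\sum_k\|Pe_k\|_2^2=2^j$, and $|\widehat f(k)|=1/(\pi|k|)$ for odd $k$. So the average is $\gtrsim2^{-j}$. The last assertion of (b) is the existence of a basic optimal solution of a linear program with $2m$ real constraints.

(c) Let $N$ be the number of points of $\Omega$ with $k_2=0$. These come only from residues whose second coordinate is zero, so $\mathbb EN\lesssim\sum_j\min(2^j,m_02^{-j})\lesssim\sqrt{m_0}$. By Chernoff's inequality for the number of such draws, $N\lesssim\sqrt{m_0}\le\sqrt m$ with probability at least $1-1/R$.

Averaging over $x_2$ preserves feasibility and does not increase the total variation. We may therefore minimize over functions of $x_1$. This means minimizing the mass of the measure $v'$ under $N$ real linear constraints. By Carath\'eodory's theorem, some minimizer is a step function with at most $N+1$ jumps. Divide $[-\frac18,\frac18]$ into $2N+2$ equal intervals. This minimizer is constant on at least half of them, while $\partial_1u\ge1$ on all of them. Its squared error is therefore $\gtrsim N^{-2}$. \qed

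\end{document}
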